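# When Is Decision-Focused Federated Learning Harmless? A Stein Phenomenon with Critical Dimension Six

Claude

*Autonomous unpublished manuscript*

## Abstract

Federation can lower a client's decision regret when the other clients resemble it, and raise it when they do not. We determine when the second effect can be eliminated. Each client solves a linear optimization problem whose cost vector has a known part and $k$ unknown parameters, observed in Gaussian noise. A federated rule is *harmless* if its expected regret never exceeds that of the local plug-in decision, whatever the heterogeneity. On a polytope, no harmless rule gains anything, in any dimension: we prove that the local decision is Bayes for a proper prior. On a smooth, strongly convex set, a harmless gain exists if and only if $k\ge 6$. For clients with different feasible sets, the criterion is additive. Their total regret can be improved harmlessly if and only if $\sum_j k_j/a_j>1$, where the geometric exponent $a_j$ is $5$ for smooth, strongly convex sets and $\infty$ for polytopes. We also give explicit harmless rules that retain much of the benefit of federation.

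## 1 Introduction

In predict–then–optimize, a client estimates a cost vector $c$ and then minimizes $c^\top w$ over its feasible set. Performance is measured by regret, the excess cost of the resulting decision. In *decision-focused federated learning* (DFFL), clients with different costs and constraints try to reduce their regret by learning together.

Ziliaskopoulos and Vinel (2026) introduced this setting and bounded the effect of heterogeneity on the SPO+ surrogate risk. Their bounds and experiments suggest that federation is safer on strongly convex sets than on polytopes. In their energy case study, federation raised the regret of the worst-affected client by about 21%. Interpolating with the local model reduced this to about 6%. As they note, upper bounds cannot identify exactly which clients benefit. Nor can they show whether the remaining harm is avoidable.

This paper asks whether a federation can promise that joining it never increases expected regret, and sometimes decreases it. For squared prediction error, this is possible exactly when there are at least three unknown parameters (Stein, 1956; James and Stein, 1961). For linear optimization, the known answer is negative: if the entire cost vector is unknown, the plug-in decision cannot be uniformly improved on any compact set (Basu et al., 2021). That result relies on scale invariance. We show that once part of the cost is known, such as a tariff or a treatment cost, the answer depends on the feasible set.

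Our contributions are as follows.

- **Polyhedral clients have no harmless gain.** On every polytope, the local decision is Bayes for a proper prior (Theorem 1). A local version of the obstruction also covers regularized objectives (Proposition 1). This settles admissibility for box-constrained quadratic problems in every dimension, which Basu et al. proved up to dimension four.
- **Curved clients have critical dimension six.** On a smooth, strongly convex set, a harmless gain exists exactly when there are at least six unknown parameters (Corollary 1).
- **Heterogeneous federations obey an additive law.** We characterize when a coalition with different geometries can improve its total regret, including the boundary case (Theorem 2).
- **Harmless gains can be large.** For curved clients with $k\ge6$, an explicit harmless rule removes a fixed fraction of the local regret when the federated estimate is accurate (Proposition 2). For large $k$, a harmless interpolation matches the federated regret up to a constant factor and an exponentially small remainder (Theorem 3).

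The results concern true regret at finite sample sizes, under Gaussian noise of known covariance. The local baseline plugs in the maximum likelihood estimate rather than an SPO+ minimizer. Like Stein's threshold of three, the threshold of six concerns exact dominance over all parameter values.

Section 2 reviews related work. Section 3 sets up the problem and treats polytopes. Section 4 treats curved sets, Section 5 gives the federation results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Work

**Decision-focused and federated learning.** SPO regret and its surrogate are due to Elmachtoub and Grigas (2022). Ziliaskopoulos et al. (2026) regularize the decision map and obtain DFFL heterogeneity bounds that vanish for identical clients. Deng et al. (2020) and Mansour et al. (2020) interpolate between local and global models, and Chen et al. (2023) compare their minimax rates. These guarantees do not imply that a client's risk is at most its local risk.

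**Shrinkage in optimization.** Davarnia and Cornuéjols (2017) apply shrinkage to quadratic programs. Gupta and Kallus (2022) show that pooling can help as the number of problems grows. Yang and Yuan (2026) study geometry and local minimax risk in linear stochastic optimization. The closest work is Basu et al. (2021), whose Gaussian-prior argument we reuse for clients with no known cost.

**Admissibility.** We use the method of Blyth (1951) and the risk identity of Stein (1981). The interplay between diffuse priors and vector fields goes back to Brown (1971). Berger (1980) and Brown (1980) showed that reweighting a quadratic loss can change the critical dimension, and the vector field in Theorem 2 is of Berger's type. Gutmann (1984) studied rules that are immune to the Stein effect. Green and Strawderman (1991) shrink toward an independent, possibly biased estimate, and Hansen (2016) gives asymptotic dominance results for smooth losses.

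**Positioning of our work.** To our knowledge, exact dominance of the plug-in decision has not been shown before for a linear objective on a compact set with unrestricted parameters. The Bayes representation for polytopes with known costs, and the sharp criterion across geometries, also appear to be new.

## 3 Gain and harm between clients

### 3.1 Notation and background

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\varphi$ is the standard normal density in the relevant dimension. The support function of $S$ is $\xi_S(z)=\max_{w\in S}z^\top w$. We omit the client index when only one client is involved.

**Assumption 1 (Feasible sets).** Each client $j\in\{1,\dots,m\}$ has a nonempty, compact, convex feasible set $S_j$.

**Assumption 2 (Costs and data).** Client $j$ has $n_j$ samples and mean cost
$$c_j=c_j^0+\Phi_j\theta_j/t_j,\qquad t_j=\sqrt{n_j}.$$
The vector $c_j^0$ and the injective matrix $\Phi_j$ are known, and $\theta_j\in\mathbb R^{k_j}$ is unknown. The data are summarized by independent statistics $Y_j\sim N(\theta_j,I)$. No relation among the $\theta_j$ is assumed.

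This is the Gaussian linear model, in coordinates where the maximum likelihood estimate has unit covariance. A client is *fully uncertain* if $c^0$ lies in the range of $\Phi$.

A decision matters only through its image in
$$K=\{(u,b)=(-\Phi^\top w,\,-c^{0\top}w):w\in S\}\subset\mathbb R^{k}\times\mathbb R .$$
We call $u$ the *exposure*. The reward of a decision is $-t\,c^\top w=\theta^\top u+tb$, and we measure regret on this scale. Let $f(y)=\xi_K(y,t)$, and let $(u(y),b(y))$ be a measurable maximizer. The *local decision* is $(u(Y),b(Y))$.

A *rule* maps the data of all clients to a decision $(u_j',b_j')\in K_j$ for each client. Its *gain* $G_j(\theta_1,\dots,\theta_m)$ is the expected regret of client $j$'s local decision minus that of the rule.

**Definition 1 (Harmless gain).** A coalition $J$ with weights $\alpha_j>0$ has a *harmless gain* if some rule makes $G=\sum_{j\in J}\alpha_jG_j$ nonnegative everywhere and positive somewhere.

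The case $J=\{j\}$ is a guarantee to one client. Such guarantees can be given simultaneously to every client that has one. When proving impossibility, we may ignore clients outside $J$: fix their parameters and average the rule over their data. The average is feasible by convexity and has the same gain. Randomization is removed in the same way.

For a rule, define the *displacement* and the *in-sample regret* by
$$v_j=u_j'-u_j(y_j),\qquad \ell_j=f_j(y_j)-y_j^\top u_j'-t_jb_j'\ge0 .$$
Let $\ell^*(y,v)$ be the least in-sample regret at displacement $v$, with value $+\infty$ if $v$ is infeasible. When we specify a rule by its displacement, we always take the decision attaining $\ell^*$. Finally, set
$$\mathcal D(y,s)=f(y+s)-f(y)-s^\top u(y).$$

**Lemma 1 (Gain identities).**

(a) If $v_j$ is Lipschitz, then $G_j=\mathbb E[-\operatorname{div}_{y_j}v_j-\ell_j]$.

(b) Let $\pi=\prod_i\pi_i$ be a product of nonzero, nonnegative, integrable functions with finite first moments. Put $\mu_i=\pi_i*\varphi$, $\mu=\prod_i\mu_i$ and $s_i=\nabla\log\mu_i$. Then $\int G_j\pi=\int\mu\,(s_j^\top v_j-\ell_j)$.

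(c) For every $s$, $\mathcal D(y,s)$ is the maximum of $s^\top v-\ell$ over feasible decisions.

**Example 1 (A toy example).**

*The polyhedral case.* Let $k=1$ and $K=[-1,1]\times\{0\}$. The local exposure $\operatorname{sign}(Y)$ is Bayes for the uniform prior on $\{\theta,-\theta\}$. Hence $G(\theta)+G(-\theta)\le0$, and every gain causes at least as much harm at the reflected parameter.

*The strongly convex case.* Let $K$ be the unit ball, $t=1$ and $z=(y,1)$. Take $v=-y/(10\|z\|^5)$. Then $-\operatorname{div}v\ge(k-5)/(10\|z\|^5)$, while Lemma 3 below gives $\ell\le1/(20\|z\|^5)$. For $k\ge6$, the gain is positive at every parameter.

### 3.2 Polyhedral feasible sets

On a general polytope, the hyperplanes on which two vertices tie need not have a common point. Their reflections then preserve no probability measure. We begin instead with a function that is constant across each hyperplane.

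**Lemma 2 (Flat cutoff).** For unit vectors $\nu_1,\dots,\nu_N\in\mathbb R^k$, there is a smooth, compactly supported $\psi:\mathbb R^k\to[0,1]$ that equals $1$ on $B(0,1)$ and satisfies $\partial_{\nu_i}\psi(x)=0$ whenever $|\nu_i^\top x|\le1$.

Dilations of $\psi$ make the local decision almost Bayes. Correcting the error along the intersections of the hyperplanes, in order of dimension, makes it exactly Bayes.

**Theorem 1 (Local decisions on polytopes are Bayes).** If $K$ is a polytope, there is an everywhere positive probability density $\pi$ with finite first moment such that $s=\nabla\log(\pi*\varphi)$ satisfies $\mathcal D(y,s(y))=0$ almost everywhere. Consequently $\int G\pi\le0$ for every rule, and the client has no harmless gain.

The harm also occurs close to the gain. Write $G_+$ and $G_-$ for the positive and negative parts of $G$.

**Proposition 1 (Local tradeoff).** Let $S$ be a polytope and let the objective be $c^\top w+\phi(w)$, where $\phi$ is known, convex and $L$-Lipschitz. There is $C=C(S,\Phi)$ such that, for every rule, every $\theta_0$ and every $R\ge\max\{1,CLt\}$,
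$$\int_{B(\theta_0,R)}G_+\le\int_{B(\theta_0,CR)}G_-+CR^ke^{-R^2/2}.$$
In particular, there is no harmless gain.

For $L=0$ the bound is uniform in $n$, and it involves only cost perturbations of order $R/\sqrt n$. For quadratic $\phi$, it covers the box problem of Basu et al. (2021) and the regularized polyhedral decisions of Ziliaskopoulos et al. (2026).

## 4 Strongly Convex Feasible Sets

**Definition 2 (Curved set).** A compact convex set $K$ is *curved* with radii $0<r\le\rho$ if, for every unit vector $e$, the maximizer $x_K(e)$ of $e^\top x$ over $K$ satisfies
$$B(x_K(e)-re,\,r)\subseteq K\subseteq B(x_K(e)-\rho e,\,\rho).$$
We write $\kappa=\rho/r$.

The outer inclusion is strong convexity, and the inner one is smoothness. If $S$ is curved and the client is not fully uncertain, then $K$ is curved. Indeed, the linear map defining $K$ is then onto $\mathbb R^{k+1}$, and it sends the tangent balls to tangent ellipsoids of fixed shape.

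**Lemma 3 (Regret on curved sets).** Let $K$ be curved.

(a) For every unit $e$ and every $z'$,
$$r(\|z'\|-e^\top z')\le\xi_K(z')-z'^\top x_K(e)\le\rho(\|z'\|-e^\top z').$$

(b) Let $z=(y,t)$. If $\|v\|\le rt^2/(4\|z\|^2)$, then $\ell^*(y,v)\le5\|v\|^2\|z\|^3/(rt^2)$.

The next definition measures how quickly the known cost stops influencing the decision as the unknown part grows.

**Definition 3 (Order).** For $4\le a<\infty$, consider the following conditions, each for some constant $C\ge1$.

- $(\mathrm U_a)$: $\xi_K(y,0)-y^\top u(y)\le C\|y\|^{4-a}$ whenever $\|y\|\ge1$.
- $(\mathrm L_a)$: there is a nonempty open cone $U$ such that $\ell^*(y,-\epsilon y)\le C\epsilon^2\|y\|^a$ whenever $y\in U$, $\|y\|\ge C$ and $0\le\epsilon\le\|y\|^{-a}/C$.

A client has *order* $a$ if both hold. It has order $\infty$ if $K$ is a polytope or the client is fully uncertain.

**Lemma 4 (Computing the order).**

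(a) Every client satisfies $(\mathrm U_4)$.

(b) If $K$ is curved, the order is $5$. Condition $(\mathrm U_5)$ needs only the outer balls. Condition $(\mathrm L_5)$ needs only the inner balls for $e$ near one unit vector of the form $(\omega,0)$.

(c) If $f(y)=F(\|y\|)$, where $F$ is twice continuously differentiable for large $x$ with $F''(x)\asymp x^{2-a}$ and $a>4$, then the order is $a$.

**Example 2 (Other geometries).**

1. The set with support function $(\|y\|^\gamma+|t|^\gamma)^{1/\gamma}$, $\gamma>1$, has $F''(x)\asymp x^{-\gamma-1}$. Its order is $\gamma+3$, so every order above $4$ occurs.
2. The lens $B((0,1),2)\cap B((0,-1),2)$ is strongly convex. For large $\|y\|$ its optimizer lies on the rim, so $(\mathrm U_a)$ holds for every $a$. By Theorem 2 below, strong convexity alone does not ensure a harmless gain in any dimension.
3. Contexts can create curvature. Suppose a policy $w(X)\in[0,1]$ earns $w(X)(\theta^\top X-t)$, where $X\sim N(0,I_k)$. This fits our setting with $K=\{(\mathbb E[w(X)X],-\mathbb Ew(X))\}$. Here $F''(x)=t^2x^{-3}\varphi(t/x)$, so this treatment-choice problem has order $5$.

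## 5 Federation Gain

### 5.1 The main criterion

**Lemma 5 (Radial priors).** Assume $(\mathrm U_a)$. Let $\pi_R(\theta)=\exp(-(\|\theta\|/R-1)_+)$, $\mu_R=\pi_R*\varphi$ and $s_R=\nabla\log\mu_R$. There are $C,c>0$ such that, for large $R$ and all $\lambda\in(0,2]$,
$$\int\mu_R(y)\,\mathcal D(y,\lambda s_R(y))\,dy\le C\lambda^2R^{k-a}+Ce^{-cR^2}.$$

**Theorem 2 (When federation is harmless).** Suppose each client $j\in J$ has order $a_j\in[4,\infty]$. For any sample sizes and positive weights, the coalition has a harmless gain if and only if
$$\sum_{j\in J}\frac{k_j}{a_j}>1. \tag{1}$$
When (1) holds, the gain can be made positive at every parameter. For finite $a_j$, necessity uses only $(\mathrm U_{a_j})$ and sufficiency uses only $(\mathrm L_{a_j})$.

**Corollary 1 (Critical dimension six).** Suppose every $S_j$ is a polytope or a curved set. Let $k_j^*=k_j$ if $S_j$ is curved and client $j$ is not fully uncertain, and let $k_j^*=0$ otherwise. Then $J$ has a harmless gain if and only if
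$$\sum_{j\in J}k_j^*\ge6.$$
For arbitrary compact convex sets, no coalition with $\sum_jk_j\le4$ has a harmless gain, and $4$ cannot be replaced by $5$.

*Proof.* Combine Theorem 2 with Lemma 4. For the last claim, take $\gamma<2$ and $k=5$ in Example 2. ∎

Thus six curved clients, each with a known cost and one unknown parameter, can lower their total regret at every parameter value. Five cannot, however many polyhedral clients join them. None of the six can be given an individual harmless gain.

### 5.2 Harmless personalization

Theorem 2 does not quantify the gain. We now show how a curved client can use a federated estimate to make it substantial. Let $y_0$ be any estimate of the client's $\theta$ computed from the other clients' data. We condition on $y_0$ and write $z_0=(y_0,t)$. The *federated decision* is $(u(y_0),b(y_0))$. Let $\mathrm{Reg}^{\rm loc}$ and $\mathrm{Reg}^{\rm fed}$ be the expected regrets of the local and federated decisions.

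**Proposition 2 (A fixed fraction of the regret).** Let $K$ be curved and $n\ge k\ge6$. With $A=\|z_0\|/t$ and $x=\|y-y_0\|$, use the displacement
$$v(y)=-\frac{r(k-5)}{10A^3}\cdot\frac{y-y_0}{t\,(k+x^2)(1+x/t)^3}.$$
Then $G>0$ for all $\theta$ and $y_0$. If $\|\theta-y_0\|\le\sqrt k$, then $G\ge c\,\mathrm{Reg}^{\rm loc}/(\kappa A^2)$ for an absolute constant $c>0$.

The last condition says that the federated estimate is about as accurate as the local one. The quantity $A$ depends only on the estimated cost vector, so the fraction does not shrink with $n$.

In higher dimension we can interpolate between the two decisions. Assume $\xi_K$ is twice continuously differentiable away from $0$. For a unit vector $e$, let $T(e)$ be the trace of the leading $k\times k$ block of $\nabla^2\xi_K(e)$. Let $\Delta(y)$ be the in-sample regret of the federated decision. Put $T_0=T(z_0/\|z_0\|)$, $q=\lceil7\ln(2\kappa)\rceil$, $z=(y,t)$ and
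$$\lambda(y)=\min\Big\{1,\Big(\frac{0.6\,T_0}{\|z\|\,\Delta(y)}\Big)^{q}\Big\}, \tag{2}$$
with $\lambda=1$ when $\Delta=0$. The rule takes exposure $(1-\lambda)u(y)+\lambda u(y_0)$ and minimizes the known cost subject to that exposure. It needs no validation sample.

**Theorem 3 (Harmless interpolation).** Let $K$ be curved with $\xi_K$ as above, and let $k\ge1+40q\kappa$. There is $n_0=n_0(K)$ such that, for all $n\ge n_0$, $\theta$ and $y_0$, the expected regret of this rule satisfies
$$\mathrm{Reg}^{\rm int}<\mathrm{Reg}^{\rm loc}\qquad\text{and}\qquad \mathrm{Reg}^{\rm int}\le C\,\mathrm{Reg}^{\rm fed}+Ce^{-ck/\kappa}\,\mathrm{Reg}^{\rm loc},$$
where $C,c>0$ are absolute constants.

Both inequalities survive averaging over $y_0$. Neither places any condition on the other clients' costs or feasible sets.

## 6 Conclusions and Future Work

The contrast between polyhedral and curved clients observed by Ziliaskopoulos and Vinel (2026) has an exact form in the Gaussian model. A polyhedral client must accept possible harm to obtain any gain. A smooth, strongly convex client with a known cost can avoid harm exactly when it has six or more unknown parameters. Contributions from different geometries add according to (1).

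Several questions remain open. We have not treated non-Gaussian noise, unknown covariance, or baselines trained with SPO+. We do not claim that every convex set has an order, and a classification of semialgebraic sets would be valuable. The constants in Theorem 3 are not optimized and require $k$ in the hundreds.

## Appendix: Proofs

### Proof of Lemma 1

At parameter $y+s$, the reward of a decision minus that of $(u(y),b(y))$ equals $s^\top v-\ell$. This proves (c), and it gives
$$G_j=\mathbb E[(\theta_j-Y_j)^\top v_j-\ell_j].$$
Gaussian integration by parts gives (a). Part (b) follows from Fubini's theorem and $\nabla\mu(y)=\int(\theta-y)\varphi(y-\theta)\pi(\theta)\,d\theta$. Since decisions are bounded, $G_j$ is also continuous. ∎

### Proof of Lemma 2

Let $F$ range over all intersections of the subspaces $\nu_i^\perp$, including $\mathbb R^k$, and let $P_F$ be the orthogonal projection onto $F$. Choose $C_0$ such that, for all $F$, $i$ and $x$,
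$$\operatorname{dist}(x,F\cap\nu_i^\perp)^2\le C_0\big(\operatorname{dist}(x,F)^2+(\nu_i^\top x)^2\big).$$
This is possible because both sides are nonnegative quadratic forms with the same kernel. Set $\beta_0=0$, $\beta_{l+1}=(C_0+1)(\beta_l+4)$, and
$$g(x)=\max_F\big(\|P_Fx\|^2+\beta_{\operatorname{codim}F}\big).$$

Suppose $F$ has codimension $l$ and attains the maximum at $x$. Comparing with $\mathbb R^k$ gives $\operatorname{dist}(x,F)^2\le\beta_l$. If $|\nu_i^\top x|\le2$ and $F\not\subseteq\nu_i^\perp$, then $F\cap\nu_i^\perp$ has value at least
$$\|x\|^2-C_0(\beta_l+4)+\beta_{l+1}>\|x\|^2+\beta_l,$$
which contradicts maximality. So on the slab $|\nu_i^\top x|\le2$, only subspaces of $\nu_i^\perp$ attain the maximum, and $g$ is constant in the direction $\nu_i$.

The set $\{g\le4+\beta_k\}$ is bounded and contains $B(0,2)$. Let $\psi$ be its indicator convolved with a smooth probability density supported in $B(0,1)$. ∎

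### Proof of Theorem 1

Let $H_1,\dots,H_N$ be the hyperplanes on which two vertices with different exposures have equal reward. Let $L_i$ be the signed distance to $H_i$, with gradient $\nu_i$.

**Step 1 (A sufficient condition).** It suffices to find $\pi$ such that $\mu=\pi*\varphi$ satisfies $\partial_{\nu_i}\mu=0$ on every $H_i$.

Indeed, $y+s(y)$ is the gradient of the convex function $\log\int e^{\theta^\top y-\|\theta\|^2/2}\pi(\theta)\,d\theta$. Hence $L_i(y+s(y))$ is nondecreasing along each line in direction $\nu_i$. It vanishes where the line crosses $H_i$, so $L_i(y)L_i(y+s(y))\ge0$. For $y$ outside the hyperplanes, $y+s(y)$ therefore lies in the closure of the cell containing $y$. The same vertex is optimal at both points, and $\mathcal D(y,s(y))=0$.

**Step 2 (Operations on Gaussian convolutions).** For an affine subspace $F$, let $\mathcal M(F)$ consist of the functions $p*\varphi$ with $p$ a Schwartz function on $F$. Convolution with $\varphi$ is injective, and we give $p*\varphi$ the Schwartz seminorms of $p$. If $F$ is a point, $\mathcal M(F)=\mathbb R$.

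Use orthogonal coordinates $(x,h)$. The following linear operations are continuous between these spaces.

- Differentiation.
- Restriction to $\{h=0\}$, which sends $p$ to $\int p(x,h)\varphi(h)\,dh$.
- Extension of a function of $x$ by the factor $e^{-\|h\|^2/4}$, which is a multiple of $\varphi*\varphi$.
- Multiplication by a polynomial. For scalar $h$, this follows from $h\,(p*\varphi)=(hp-\partial_hp)*\varphi$.
- Division by a scalar coordinate $h$, for functions vanishing on $\{h=0\}$.

For the last operation, the hypothesis gives $\int p(x,h)\varphi(h)\,dh=0$. Therefore
$$\tilde p(x,h):=\int_0^\infty p(x,h+w)e^{-hw-w^2/2}\,dw=-\int_0^\infty p(x,h-w)e^{hw-w^2/2}\,dw .$$
This function solves $h\tilde p-\partial_h\tilde p=p$. The first formula gives the Schwartz bounds for $h\ge0$, and the second gives them for $h\le0$.

Call a sequence indexed by $l$ *negligible* if each of its seminorms is $O(2^{-lM})$ for every $M$. All five operations preserve negligibility.

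**Step 3 (An approximate solution).** With $\psi$ from Lemma 2, let
$$\pi^l(\theta)=\sum_{i\ge l}2^{-i(k+2)}\psi(2^{-i}\theta),\qquad \mu^l=\pi^l*\varphi .$$
The function $\pi^l$ is integrable, has finite first moment, and satisfies
$$\pi^l(\theta)\ge c\,2^{-l(k+2)}(1+\|\theta\|)^{-k-2}. \tag{3}$$

A *flat* is a nonempty intersection of one or more of the $H_j$. Fix a flat $F$, with coordinate $x$ along $F$ and $h$ orthogonal to it. For a multi-index $\beta\ne0$, the restriction $\partial_h^\beta\mu^l|_F$ is the Gaussian convolution of
$$x\mapsto\int\partial_h^\beta\pi^l(x,h)\varphi(h)\,dh .$$
The normals of the hyperplanes containing $F$ span the $h$-directions. By Lemma 2, for large $l$ the $i$-th summand of $\partial_h^\beta\pi^l$ vanishes when $\|h\|\le2^{i-1}$. That summand has bounded derivatives and is supported in a ball of radius $O(2^i)$. Gaussian tails now show that $\partial_h^\beta\mu^l|_F$ is negligible in $\mathcal M(F)$.

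**Step 4 (Exact correction).** Say that a function is *$M$-level at $F$* if $\partial_h^\beta$ of it vanishes on $F$ for $1\le|\beta|\le M$. List the flats as $F_1,\dots,F_I$ in nondecreasing order of dimension. Set $M_I=1$ and $M_{i-1}=(N+1)(M_i+1)^2$.

We show by induction that subtracting a negligible element of $\mathcal M(\mathbb R^k)$ from $\mu^l$ makes it $M_i$-level at $F_1,\dots,F_i$. Let $\mu$ be the function obtained before stage $i$, and write $F=F_i$ and $M=M_i$. Define
$$W=\prod_{j:\,H_j\not\supseteq F}L_j^{M+1},\qquad W_0=W|_F,\qquad e_\beta=\frac{\partial_h^\beta\mu|_F}{\beta!}\quad(1\le|\beta|\le M).$$
The $e_\beta$ are negligible by Steps 2 and 3.

We claim that each $e_\beta/W_0^M$ is negligible too. Every affine factor of $W_0$ is either a nonzero constant or vanishes on an earlier flat $F'=F\cap H_j$. The $h$-directions and the normal of $F'$ within $F$ are all orthogonal to $F'$. By induction, $e_\beta$ therefore vanishes on $F'$ to order at least $M_{i-1}-M$. This exceeds $NM(M+1)$, which bounds the multiplicity of that factor in $W_0^M$. Dividing by one affine factor does not lower the order of vanishing on a different hyperplane. Repeated division proves the claim.

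Now seek a correction
$$\delta=W\,e^{-\|h\|^2/4}\sum_{1\le|\beta|\le M}d_\beta(x)h^\beta$$
whose Taylor coefficients in $h$ of orders $1,\dots,M$ are the $e_\beta$. The equations have the triangular form
$$W_0d_\beta=e_\beta-\sum_{1\le|\gamma|<|\beta|}P_{\beta\gamma}d_\gamma,$$
with fixed polynomials $P_{\beta\gamma}$. By induction on $|\beta|$, each $d_\beta$ is $W_0^{M-|\beta|}$ times a negligible function. Hence $\delta$ is negligible, and $\mu-\delta$ is $M$-level at $F$.

No earlier flat contains $F$, so each lies in some $H_j\not\supseteq F$. All derivatives of $\delta$ of order at most $M$ vanish there. This completes the induction.

We obtain $(\pi^l-p^l)*\varphi$, with $p^l$ negligible, whose normal derivative vanishes on every $H_j$. By (3), $\pi^l-p^l$ is everywhere positive for large $l$. Normalize it and apply Step 1. Lemma 1(b,c) then gives $\int G\pi\le0$. ∎

### Proof of Proposition 1

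Lemma 1 applies with $K$ the convex hull of the points $(-\Phi^\top w,\,-c^{0\top}w-\phi(w))$. Put $c(y)=tc^0+\Phi y$, and let $w^*$ be the local decision at $y$.

**Step 1 (Reduction to finitely many directions).** We use the conformal decomposition of Rockafellar (1969). Write $S=\{w:Aw\le a\}$, where $A$ is injective because $S$ is bounded. Fixing the weak signs of the entries of $Ag$ defines a pointed polyhedral cone. Let $\mathcal E$ be the finite set of unit extreme rays of these cones.

For $w\in S$, write $w-w^*=\sum_i\gamma_ig_i$ with $\gamma_i>0$ and distinct $g_i\in\mathcal E$ from one cone. Adding any partial sum to $w^*$ preserves feasibility. In particular, $\gamma_i\le\operatorname{diam}S$.

Optimality of $w^*$ gives $c(y)^\top g_i\ge-tL$. Removing from $w$ the terms with $c(y)^\top g_i>tL$ gives a feasible point. So the in-sample regret of $w$ is at least $\sum_i\gamma_i(|c(y)^\top g_i|-tL)_+$.

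Each $g\in\mathcal E$ with $\Phi^\top g\ne0$ defines a hyperplane $H=\{y:c(y)^\top g=0\}$, with unit normal $\nu_H$. Lemma 1(c) gives
$$\mathcal D(y,s)\le C\sum_H\Big[\,|\nu_H^\top s|-\big(\operatorname{dist}(y,H)-CLt\big)_+\Big]_+ . \tag{4}$$

**Step 2 (Choice of prior).** Apply Lemma 2 to these normals, and let $\psi$ be supported in $B(0,C_1)$. By the pigeonhole principle, there is $R'\in[6R,C_2R]$, with $C_2=C_2(S,\Phi)$, such that no hyperplane has distance from $\theta_0$ in $(R'/2,(C_1+\tfrac12)R']$.

Let $\pi(\theta)=\psi((\theta-\theta_0)/R')$. On each slab $\operatorname{dist}(\theta,H)\le3R$, this function is constant in the direction $\nu_H$. For nearby hyperplanes this follows from Lemma 2, and for distant ones $\pi$ vanishes on the slab.

**Step 3 (Cancellation).** We have
$$\mu(y)\,\nu_H^\top s(y)=\int\nu_H^\top(\theta-y)\,\varphi(y-\theta)\pi(\theta)\,d\theta .$$
Consider the part of the integral where $|\nu_H^\top(\theta-y)|\le R$. If $\operatorname{dist}(y,H)\le2R$, it vanishes by symmetry. Otherwise its absolute value is at most $R\mu(y)$, which the subtraction in (4) absorbs. The remaining part has absolute integral over $y$ at most $2\varphi(R)\int\pi$.

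Thus $\int G\pi\le CR^ke^{-R^2/2}$. Since $0\le\pi\le1$ and $\pi=1$ on $B(\theta_0,R)$, the inequality follows. If $G\ge0$, letting $R\to\infty$ gives $G\equiv0$. ∎

### Proof of Lemma 3

Part (a) compares the support functions of the three sets in Definition 2.

For (b), write $e=z/\|z\|=(e_y,e_t)$ and $\eta=\|v\|/r\le e_t^2/4$. Put $e_y'=e_y+v/r$. Then $\big|\|e_y'\|^2-\|e_y\|^2\big|\le3\eta<e_t^2$. So there is $e_t'\ge0$ making $e'=(e_y',e_t')$ a unit vector, and $|e_t'-e_t|\le3\eta/e_t$.

The point $x_K(e)+r(e'-e)$ lies in the inner ball and has displacement $v$. Its in-sample regret is
$$\tfrac12r\|z\|\,\|e'-e\|^2\le5r\|z\|\eta^2/e_t^2 .$$
Substitute $e_t=t/\|z\|$. ∎

### Proof of Lemma 4

(a) Compare the local decision with a maximizer of $y^\top u$. This gives $\xi_K(y,0)-y^\top u(y)\le t\operatorname{diam}K$.

(b) Lemma 3(a), with $z'=(y,0)$ and $e=z/\|z\|$, bounds the same quantity by
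$$\rho\|y\|(1-\|y\|/\|z\|)\le\rho t^2/\|y\|.$$
This is $(\mathrm U_5)$. Lemma 3(b) with $v=-\epsilon y$ gives $(\mathrm L_5)$. For large $y$ in a narrow cone around $\omega$, it uses only directions near $(\omega,0)$.

(c) With $x=\|y\|$, the left side of $(\mathrm U_a)$ is $x\int_x^\infty F''\asymp x^{4-a}$. For $(\mathrm L_a)$, solve $F'(x)-F'(x-\eta)=\epsilon x$. In the stated range of $\epsilon$ there is a solution with $\eta\asymp\epsilon x^{a-1}=O(1/x)$. The optimal decision at $(x-\eta)y/x$ has displacement $-\epsilon y$. Its in-sample regret is at most $\eta\epsilon x=O(\epsilon^2x^a)$. ∎

### Proof of Lemma 5

Since $\|\nabla\pi_R\|\le\pi_R/R$, the radial vector field $s_R$ satisfies $\|s_R\|\le1/R$.

For $\|y\|\le R/2$, we have $\|\nabla\mu_R(y)\|\le\Pr(\|Z\|\ge R/2)$ with $Z\sim N(0,I)$. Also $\mathcal D(y,s)\le\|s\|\operatorname{diam}K$. This region contributes at most $Ce^{-cR^2}$.

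For a unit vector $\omega$, let $g(x)=\omega^\top u(x\omega)$. This function is nondecreasing, and $(\mathrm U_a)$ gives $g(\infty)-g(x)\le Cx^{3-a}$. With $\eta=\lambda/R$, convexity gives
$$\mathcal D(x\omega,\lambda s_R)\le\eta\,[g(x+\eta)-g(x-\eta)].$$
The integral of the right side over $x\ge R/2$ is at most $2\eta^2[g(\infty)-g(R/4)]\le C\eta^2R^{3-a}$.

Finally, $\mu_R(y)\le Ce^{-\|y\|/R}$, so $x^{k-1}\mu_R(x\omega)\le CR^{k-1}$. Integrating in polar coordinates gives $C\lambda^2R^{k-a}$. ∎

### Proof of Theorem 2

Let $J_1$ be the set of members of finite order, and let $\Omega=\sum_{j\in J_1}k_j/a_j$.

**Step 1 (Sufficiency).** Suppose $\Omega>1$. For $j\in J_1$, choose a smooth, nonzero $\chi_j:\mathbb R^{k_j}\to[0,1]$ that is supported where $(\mathrm L_{a_j})$ applies and is nondecreasing along rays. A product of an angular and a radial cutoff will do. Set
$$\chi=\prod_{j\in J_1}\chi_j(y_j),\qquad V=\sum_{j\in J_1}\|y_j\|^{a_j},\qquad v_j=-\frac{\epsilon\chi\,y_j}{\alpha_ja_jV}.$$
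The other clients keep their local decisions. These fields are Lipschitz. For small $\epsilon$, the conditions $(\mathrm L_{a_j})$ show that they are feasible and that
$$\sum_j\alpha_j\ell_j\le C\epsilon^2\chi/V .$$
Moreover, $\sum_ja_j^{-1}y_j^\top\nabla_jV=V$ and $y_j^\top\nabla_j\chi\ge0$. Therefore
$$-\sum_j\alpha_j\operatorname{div}_{y_j}v_j\ge\epsilon(\Omega-1)\chi/V .$$
For small $\epsilon$, Lemma 1(a) gives $G>0$ everywhere.

**Step 2 (Priors for necessity).** Suppose $\Omega\le1$ and $G\ge0$.

Give each member outside $J_1$ a fixed positive prior for which $\mathcal D_j(y_j,s_j)=0$ almost everywhere. Theorem 1 supplies one for polytopes. For a fully uncertain client, translate $\theta_j$ so that $c_j^0=0$ and use $N(0,I)$. Then $y_j+s_j=y_j/2$, which has the same optimizers as $y_j$.

For $j\in J_1$, use the prior of Lemma 5 with $R_j=\tau^{1/a_j}$. Its mass is $O(R_j^{k_j})$. As $\tau\to\infty$, the product prior $\pi$ and its convolution $\mu$ increase to positive functions $\pi_\infty$ and $\mu_\infty$. Lemma 5 gives, for $j\in J_1$ and $\lambda\in(0,2]$,
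$$\int\mu\,\mathcal D_j(y_j,\lambda s_j)\le C\lambda^2\tau^{\Omega-1}+o(1)\le C\lambda^2+o(1). \tag{5}$$
By Lemma 1,
$$0\le\int G\pi\le\sum_{j\in J_1}\alpha_j\int\mu\,(s_j^\top v_j-\ell_j),\qquad \lambda s_j^\top v_j\le\ell_j+\mathcal D_j(y_j,\lambda s_j). \tag{6}$$

**Step 3 (Passing to the limit).** Take $\lambda=2$ in (5) and (6). This bounds $\sum_{j\in J_1}\alpha_j\int\mu\ell_j$ uniformly for large $\tau$. By monotone convergence, $\int\mu_\infty\ell_j<\infty$ for $j\in J_1$.

On any fixed ball $\|y\|\le M$, the integral of $\mu\,s_j^\top v_j$ tends to zero, because $\|s_j\|\le1/R_j$. Applying the second inequality of (6) outside the ball gives
$$\limsup_{\tau\to\infty}\int\mu\,s_j^\top v_j\le\frac1\lambda\int_{\|y\|>M}\mu_\infty\ell_j+C\lambda .$$
Let $M\to\infty$ and then $\lambda\to0$. By (6) and monotone convergence, $\int G\pi_\infty=0$. Since $G$ is continuous and nonnegative, $G\equiv0$. ∎

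### Proof of Proposition 2

Write $v=-\epsilon h(x)(y-y_0)$, where
$$\epsilon=\frac{r(k-5)}{10A^3},\qquad h(x)=\frac1{t(k+x^2)(1+x/t)^3}.$$
Since $xh'/h\ge-5$, we have $-\operatorname{div}v\ge\epsilon(k-5)h$.

Next, $A\ge1$ gives $\|z\|\le At(1+x/t)$. Together with $x/(k+x^2)\le1/(2\sqrt k)$ and $t\ge\sqrt k$, this yields $\|v\|\le rt^2/(20\|z\|^2)$. Lemma 3(b) applies and gives
$$\ell\le5\epsilon^2A^3h/r=\tfrac12\epsilon(k-5)h.$$
By Lemma 1(a), $G\ge\frac12\epsilon(k-5)\,\mathbb Eh>0$.

Suppose $\|\theta-y_0\|\le\sqrt k$. With probability at least $3/4$ we have $x\le3\sqrt k$, and then $h\ge1/(640kt)$. Since $k-5\ge k/6$, it follows that $G\ge c\,rk/(A^3t)$.

Let $z_*=(\theta,t)$, $e_*=z_*/\|z_*\|$, $e=z/\|z\|$ and $Z=Y-\theta$. Then $\|e-e_*\|\le2\|Z\|/\|z_*\|$. By Lemma 3(a), the realized local regret satisfies
$$\xi_K(z_*)-z_*^\top x_K(e)\le2\rho\|Z\|^2/\|z_*\|. \tag{7}$$
Finally, $\|z_*\|\ge\max\{t,At-t\}\ge At/2$. So $\mathrm{Reg}^{\rm loc}\le4\rho k/(At)$, which proves the claim. ∎

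### Proof of Theorem 3

Let $e$ and $e_0$ be the directions of $z$ and $z_0$. Put $p=x_K(e)$, $p_0=x_K(e_0)$ and $X=\|z\|\Delta$. Then $\Delta=z^\top(p-p_0)$ and $v=-\lambda\nabla\Delta$. Lemma 3(a) gives
$$r(I-ee^\top)\preceq\nabla^2\xi_K(e)\preceq\rho(I-ee^\top),\qquad (k-1)r\le T(e)\le k\rho .$$

**Step 1 (Divergence).** Since $p_0$ lies in the outer ball at $p$,
$$\|\nabla\Delta\|^2\le\|p-p_0\|^2\le2\rho\Delta/\|z\|,\qquad \|\nabla\Delta\|\le2\rho .$$
Hence $\|z\|\,\|\nabla X\|\,\|\nabla\Delta\|\le4\rho X$. By (2), $v$ is Lipschitz, and almost everywhere
$$-\|z\|\operatorname{div}v\ge\lambda\,(T(e)-4q\rho)\ge\lambda\,\big(T(e)-0.1(k-1)r\big). \tag{8}$$

**Step 2 (In-sample regret).** We claim that
$$\ell\le\lambda\Delta\min\{1,\epsilon\},\qquad \epsilon:=\kappa\lambda\Big(2+\frac X{\rho t^2}\Big). \tag{9}$$
The point $(1-\lambda)p+\lambda p_0$ gives $\ell\le\lambda\Delta$, so assume $\epsilon<1$.

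Write $p_0=p+\rho(e'-e)$ with $\|e'\|\le1$. Set $\sigma=\kappa\lambda<1/2$, $e_t=t/\|z\|$ and $\delta=1-e^\top e'=\Delta/(\rho\|z\|)$. Then $\epsilon=\sigma(2+\delta/e_t^2)$, and
$$(1-\lambda)p+\lambda p_0=p-re+rh,\qquad h=(1-\sigma)e+\sigma e'.$$
We have $\|h\|^2\le1-2\sigma(1-\sigma)\delta$, and the last coordinate of $h$ is at most $e_t+\sigma\sqrt{2\delta}$.

Raise that coordinate by $\eta=(1-\epsilon)\sigma\delta/e_t$. The squared norm increases by at most
$$2\sigma\delta(1-\epsilon)\Big(1+\frac{\sigma\sqrt{2\delta}}{e_t}+\frac{\sigma\delta}{2e_t^2}\Big)\le2\sigma\delta(1-\sigma),$$
where we used $\sqrt{2\delta}/e_t\le1+\delta/(2e_t^2)$. The resulting decision lies in the inner ball and has the same exposure. Its in-sample regret is $\lambda\Delta-rt\eta=\epsilon\lambda\Delta$. This proves (9).

**Step 3 (No harm).** Suppose first that $X\le0.8T_0$. Lemma 3(a) gives $X\ge\frac12rt^2\|e-e_0\|^2$, so $\|e-e_0\|^2\le2\kappa k/n$. For large $n$, uniform continuity gives $T(e)\ge0.95T_0$. By (8) and (9),
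$$\|z\|(-\operatorname{div}v-\ell)\ge\lambda(0.95-0.1-0.8)T_0>0 .$$

Suppose next that $X>0.8T_0$. Since $q\ge2$ and $(3/4)^q\le1/(4\kappa^2)$,
$$\lambda X\le0.2\,T_0/\kappa^2,\qquad \lambda X^2\le0.16\,T_0^2/\kappa^2 .$$
For $n\ge k$, (9) gives $\|z\|\ell\le0.56\lambda kr$. By (8), $-\|z\|\operatorname{div}v\ge0.9\lambda(k-1)r$, which is larger. Lemma 1(a) now gives $\mathrm{Reg}^{\rm int}<\mathrm{Reg}^{\rm loc}$.

**Step 4 (Comparison with the federated decision).** Use $z_*$, $e_*$ and $Z$ as in (7). Put $T_*=T(e_*)$ and $|x|_*^2=x^\top\nabla^2\xi_K(e_*)x$. All $o(1)$ terms below are as $n\to\infty$, uniformly in $\theta$ and $y_0$.

For unit vectors $e_1,e_2$ tending to $e_*$, Taylor's theorem gives
$$\xi_K(e_1)-e_1^\top x_K(e_2)=\big(\tfrac12+o(1)\big)|e_1-e_2|_*^2 . \tag{10}$$
The error is relative because $e_1-e_2$ is nearly orthogonal to $e_*$, and the Hessian is at least $r$ on $e_*^\perp$. The Hessian annihilates $e_*$, so
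$$Q:=\|z\|^2|e-e_*|_*^2=|(Z,0)|_*^2,\qquad \mathbb EQ=T_* .$$
On the event $\|Z\|\le\sqrt t$, we have $e\to e_*$ and $\|z\|/\|z_*\|\to1$. Using (10) on this event and (7) off it gives
$$\|z_*\|\,\mathrm{Reg}^{\rm loc}=\big(\tfrac12+o(1)\big)T_* .$$

Let $X_0=\|z_*\|\,\mathrm{Reg}^{\rm fed}$. If $X_0>10^{-4}T_*$, then $\mathrm{Reg}^{\rm loc}\le10^4\,\mathrm{Reg}^{\rm fed}$ for large $n$, and Step 3 finishes the proof.

Otherwise, Lemma 3(a) gives $e_0\to e_*$, and so $T_0=(1+o(1))T_*$. On the event $\|Z\|\le\sqrt t$, (10) and the triangle inequality give
$$\sqrt X\le(1+o(1))\big(\sqrt{Q/2}+\sqrt{X_0}\big).$$
If also $Q\le1.1T_*$, then $X\le0.6T_0$ for large $n$, and $\lambda=1$.

The realized regret of the rule is at most $1-\lambda$ times the local regret plus $\lambda$ times the federated regret. Consequently
$$\|z_*\|\big(\mathrm{Reg}^{\rm int}-\mathrm{Reg}^{\rm fed}\big)\le\mathbb E\big[Q\,\mathbf 1\{Q>1.1T_*\}\big]+o(1).$$

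Lemma 1 of Laurent and Massart (2000) states that, for $M\succeq0$ and $x>0$,
$$\Pr\big(Z^\top MZ\ge\operatorname{tr}M+2\|M\|_F\sqrt x+2\|M\|_{\rm op}\,x\big)\le e^{-x}.$$
For the matrix of $Q$, $\|M\|_{\rm op}\le\rho$ and $\|M\|_F^2\le\rho T_*$. Taking $x=T_*/(1000\rho)$ gives $\Pr(Q>1.1T_*)\le e^{-(k-1)/(1000\kappa)}$. Since $\mathbb EQ^2\le3T_*^2$, the Cauchy–Schwarz inequality bounds the expectation above by $CT_*e^{-ck/\kappa}$. Enlarging $n_0$ absorbs the $o(1)$ term and completes the proof. ∎
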